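# On max-plus two-sided linear systems whose solution sets are locally unions of few min-plus linear subspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the max-plus algebra, the maximum serves as addition and the ordinary sum as multiplication. Ooga, Nishida and Watanabe showed that a projectively bounded solution set of a two-sided system $A\otimes x=B\otimes x$ is min-plus linear as soon as it is locally min-plus convex. We study how far this local-to-global principle extends. Fix $c$, and consider the finite solutions of a system with at most $N$ equations and $N$ unknowns. If they form a union of at most $c$ min-plus linear subspaces near every solution, we prove that they form a union of $N^{O(\log N)}$ such subspaces globally. This order is optimal already for $c=2$. Using known counterexamples to the Alon–Saks–Seymour conjecture, we construct, for infinitely many $N$, systems that require $N^{\Omega(\log N)}$ subspaces. Their coefficients are bounded integers, at most one equation fails to be locally min-plus convex at any solution, and their solution sets are unions of only $O(N)$ ordinary convex polyhedra.

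*2020MSC*: 15A80, 15A39, 52A30, 05C15

## 1 Introduction

Equipping $\mathbb R\cup\{-\infty\}$ with $a\oplus b=\max(a,b)$ and $a\otimes b=a+b$ gives the max-plus algebra, in which many synchronization and scheduling constraints become linear [4]. Among its basic problems is the two-sided system $A\otimes x=B\otimes x$. One solution can be sought by the alternating method [6], and the set of all solutions is a finitely generated max-plus subspace [5].

Several methods describe all solutions by dividing them into pieces defined by difference inequalities. Examples are the methods of Lorenzo and de la Puente [13], Sergeev and Wagneur [17], and Krivulin [12]. Such pieces are also linear over the min-plus algebra, and the projectively bounded ones are the polytropes of [11]. Ooga, Nishida and Watanabe [15] investigated when a single piece suffices. For projectively bounded solution sets, they proved that min-plus linearity follows from local min-plus convexity, and they derived a sufficient condition that examines one equation at a time. Johnson and Kambites [10] had shown that a max-plus polytope is min-plus convex exactly when it is convex in the ordinary sense.

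The principle in [15] is a relative of Tietze's theorem that closed, connected, locally convex sets are convex [18]. Another tropical relative is due to Hampe [8]. Tietze's theorem has quantitative extensions. For instance, a closed set with $s$ points of local nonconvexity, which is connected after their removal, is a union of $s+1$ convex sets [7]. For two-sided systems, however, the points of local nonconvexity can form sets of large dimension.

Our aim is to find the quantitative form of the principle in [15]. Let $X$ be the set of finite solutions of a system with $m$ equations and $n$ unknowns. Suppose that, near each of its points, $X$ is a union of at most $c$ min-plus subspaces. We prove that $X$ is a union of at most
$$
(mn+1)^{2c(c-1)\ln(2^{c+1}cmn)}
$$
min-plus subspaces. For $c=1$ this number is $1$. For fixed $c$ and $m,n\le N$, it is $N^{O(\log N)}$, whatever the coefficients are.

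Our main example shows that this growth really occurs. For infinitely many $N$, there are systems with $c=2$ that need $N^{\Omega(\log N)}$ subspaces. Thus, allowing one exceptional equation at each solution raises the worst-case number of pieces from one to a superpolynomial number. The same solution sets are unions of $O(N)$ convex polyhedra, so the equivalence in [10] has no polynomial extension to unions either. For systems of inequalities with at most two terms on the larger side, we also obtain matching bounds in a range where the number of exceptions grows. All our bounds concern the number of pieces, and we make no claim about the time needed to find them.

Both directions use ideas from combinatorics. The counting in the upper bound is a halving argument of the kind used by Yannakakis [19] and by Mubayi and Vishwanathan [14]. It is closest to the argument of Alon, Hanneke, Holzman and Moran [1] for partial concept classes, and to its extension to several admissible labels in [9]. What we add is a geometric family of objects to count. The lower bound takes as input the graphs of Pabbaraju [16], which sharpen those of Balodis et al. [2]. As in [1], a biclique partition is read as a family of partial assignments. The new step is to realize this family inside the solution set of a small system while controlling every point of that set.

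Section 2 fixes the notation and proves the form of the local-to-global principle that we need. Section 3 rewrites a system as a list of inequalities and shortens them. Section 4 contains the upper bounds, and Section 5 contains the construction.

## 2 Max-plus algebra

### 2.1 Max-plus and min-plus subspaces

We write $\varepsilon=-\infty$, $\mathbb R_{\max}=\mathbb R\cup\{\varepsilon\}$, $a\oplus' b=\min(a,b)$ and $[n]=\{1,\dots,n\}$. The operations $\oplus$ and $\oplus'$ act on vectors entrywise, and $\lambda\otimes x$ is obtained by adding $\lambda$ to each entry of $x$. The $i$th entry of $A\otimes x$ is $A_i\otimes x=\max_j(a_{ij}+x_j)$.

We work with finite vectors. A subset of $\mathbb R^n$ closed under multiplication by real scalars is a *max-plus subspace* if it is closed under $\oplus$, and a *min-plus subspace* if it is closed under $\oplus'$. The zero vectors of the two algebras are thus omitted, and the empty set is allowed.

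A *zone* is a subset of $\mathbb R^n$ defined by finitely many inequalities $x_h\le\gamma+x_j$ with $\gamma\in\mathbb R$. An *open zone* is defined in the same way by strict inequalities. Sets of either kind are both max-plus and min-plus subspaces.

Let $\|x\|=\max_j|x_j|$ and $\mathcal N(u,\rho)=\{x\in\mathbb R^n\mid\|x-u\|<\rho\}$. This neighborhood is closed under $\oplus'$. The topological closure of $Y$ is denoted by $\overline Y$. By continuity, the closure of a max-plus subspace is a max-plus subspace.

**Definition 2.1.** Let $X\subset\mathbb R^n$ be a nonempty max-plus subspace. We denote by $\kappa(X)$ the least number of min-plus subspaces whose union is $X$. For $u\in X$, we denote by $\kappa(X,u)$ the least number of min-plus subspaces whose union coincides with $X$ on some neighborhood of $u$. We put
$$
\kappa_{\rm loc}(X)=\sup_{u\in X}\kappa(X,u).
$$

### 2.2 Local min-plus convexity

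Following [15], a set $E$ is *locally min-plus convex* at $u\in E$ if $E\cap\mathcal N(u,\rho)$ is closed under $\oplus'$ for some $\rho>0$. The next lemma is a version of [15, Proposition 5.2] for closed, possibly unbounded subspaces, relative to an open zone. We give a separate proof.

**Lemma 2.2.** Let $E$ be a closed max-plus subspace and $Z$ an open zone. If $E$ is locally min-plus convex at every point of $E\cap Z$, then $E\cap Z$ is a min-plus subspace.

*Proof.* Take distinct $y,z\in E\cap Z$ and put $T=\|y-z\|$. For $s,t\in[0,T]$, define
$$
y(s)=y\oplus(-s)\otimes z,\qquad z(t)=z\oplus(-t)\otimes y,\qquad v(s,t)=y(s)\oplus' z(t).
$$
The vectors $y(s)$ and $z(t)$ lie in $E\cap Z$, are non-increasing in their parameters, and satisfy $y(0)=z(0)$. Hence $v(s,0)=y(s)$ and $v(0,t)=z(t)$ lie in $E$. Every $v(s,t)$ lies in $Z$, and $v(T,T)=y\oplus' z$.

The set $W=E\cap v([0,T]^2)$ is a compact subset of $E\cap Z$. By the Lebesgue number lemma, there is $\delta>0$ such that $p\oplus' q\in E$ whenever $p,q\in W$ and $\|p-q\|\le2\delta$. We may assume that $T/\delta$ is an integer. Monotonicity gives
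$$
v(s+\delta,t+\delta)=v(s+\delta,t)\oplus' v(s,t+\delta),
$$
and the two vectors on the right are at distance at most $2\delta$. Induction on $i+j$ therefore shows that $v(i\delta,j\delta)\in E$ for all integers $0\le i,j\le T/\delta$. In particular, $y\oplus' z\in E\cap Z$. ∎

## 3 Max-plus linear systems

### 3.1 Clauses and options

For $A,B\in\mathbb R_{\max}^{m\times n}$, let
$$
X=\{x\in\mathbb R^n\mid A\otimes x=B\otimes x\}.
$$
This is a closed max-plus subspace, which we assume to be nonempty. If the solution set is projectively bounded, that is, if every solution other than $(\varepsilon,\dots,\varepsilon)^T$ is finite, then $X$ contains all nontrivial solutions.

A *clause* is an inequality
$$
x_h\le\bigoplus_{j\in J}\gamma_j\otimes x_j \tag{3.1}
$$
with $J\subset[n]$ and real $\gamma_j$. Its *width* is $|J|$, and its *option* $j\in J$ is the inequality $x_h\le\gamma_j+x_j$.

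The $i$th equation is equivalent to the inequalities $a_{ih}\otimes x_h\le B_i\otimes x$ for those $h$ with $a_{ih}>b_{ih}$, together with $b_{ih}\otimes x_h\le A_i\otimes x$ for those $h$ with $b_{ih}>a_{ih}$. Hence $X$ is defined by at most $mn$ clauses. Selecting one option from each clause gives a zone contained in $X$, and $X$ is the union of these finitely many zones.

**Lemma 3.1.** If a clause holds throughout a nonempty min-plus subspace $L$, then one of its options holds throughout $L$.

*Proof.* Otherwise, for each $j\in J$, take $y^j\in L$ at which option $j$ fails, scaled so that $y^j_h=0$. The entrywise minimum of these vectors belongs to $L$ and violates every option. ∎

It follows that $\kappa(X)$ is also the least number of zones whose union is $X$.

A clause of width two is *tied* at $u$ if both options hold at $u$ with equality. Suppose that a clause of width two holds at $u$ and is not tied there. Then either some option holds strictly, or one holds with equality and the other fails. Near $u$, the clause is automatically satisfied in the first case and is equivalent to a single option in the second. In both cases it defines a zone near $u$.

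**Example 3.2.** Let $X\subset\mathbb R^3$ be defined by the clauses
$$
x_1\le(-r)\otimes x_2\oplus r\otimes x_3\qquad(r\in[M]).
$$
At most one clause is tied at any point, so $\kappa_{\rm loc}(X)\le2$. The vectors $(0,s,-s-1)^T$ with $s=0,\dots,M$ belong to $X$, but the minimum of any two of them does not. Thus $\kappa(X)\ge M+1$, and no bound on $\kappa(X)$ can depend on $\kappa_{\rm loc}(X)$ alone.

### 3.2 Reduction of the width

Consider a clause (3.1) that holds throughout $X$. For $I\subset J$, let $U(I)$ be the open zone on which all options in $I$ fail. We call the pair $(U(I),U(J\setminus I))$ a *split* of the clause. Two subsets of $X$ are *separated* if, for some split of such a clause, one is contained in its first member and the other in its second.

**Lemma 3.3.** If $Y_1,\dots,Y_s\subset X$ are pairwise separated and $u\in\overline{Y_1}\cap\dots\cap\overline{Y_s}$, then $s\le\kappa(X,u)$.

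*Proof.* Take $\kappa(X,u)$ min-plus subspaces whose union coincides with $X$ on $\mathcal N(u,\rho)$, and choose a point of each $Y_t$ in $\mathcal N(u,\rho/3)$. If $s>\kappa(X,u)$, two of the chosen points, $y$ and $z$, lie in the same subspace $L$. For some clause (3.1), we have $y\in U(I)$ and $z\in U(J\setminus I)$. Put
$$
v=y\oplus'\bigl((y_h-z_h)\otimes z\bigr).
$$
Since $|y_h-z_h|<2\rho/3$, we have $v\in L\cap\mathcal N(u,\rho)\subset X$. On the other hand, $v_h=y_h$ and $\gamma_j+v_j<y_h$ for every $j\in J$. Thus $v$ violates the clause, a contradiction. ∎

**Proposition 3.4.** If $\kappa_{\rm loc}(X)\le c$, then $X$ is defined by at most $mn$ clauses of width at most $c$.

*Proof.* It suffices to replace each defining clause (3.1) by a stronger clause of width at most $c$ that still holds on $X$. We treat the indices $j\in J$ one after another. With the current coefficients, put
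$$
Y_j=X\cap U(J\setminus\{j\}).
$$
If $Y_j$ is empty, delete option $j$. Otherwise, replace $\gamma_j$ by $\sup\{x_h-x_j\mid x\in Y_j\}$, which is at most $\gamma_j$. In either case, the new clause implies the old one and holds on $X$.

This supremum is attained. Indeed, write $X$ as a finite union of zones, and let $P$ be one of them that contains a point $y\in Y_j$. By Lemma 3.1, option $j$ holds throughout $P$. Hence $x_h-x_j$ is bounded above on the polyhedron $P$ and attains its maximum at some $z$. After scaling $z$ so that $z_h=y_h$, the point $y\oplus' z$ lies in $P\cap Y_j$ and also attains this maximum.

Consequently, for each retained index $j$ there is $y^j\in X$ with
$$
y^j_h=\gamma_j+y^j_j=0,\qquad \gamma_l+y^j_l<0\quad(l\in J\setminus\{j\}).
$$
Later steps only delete or strengthen other options, so these relations remain true for the final clause.

For that clause, put $u=\bigoplus_{j\in J}y^j\in X$. Then $u_h=0$ and $\gamma_l+u_l=0$ for all $l\in J$. For every $\delta>0$, the vector $y^j\oplus(-\delta)\otimes u$ belongs to $X\cap U(J\setminus\{j\})$ and is within distance $\delta$ of $u$. The sets $X\cap U(J\setminus\{j\})$, $j\in J$, are pairwise separated. Lemma 3.3 now gives $|J|\le c$. ∎

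## 4 Description of solutions as unions of min-plus subspaces

### 4.1 Covering by means of a witness tree

We record the places where local min-plus convexity fails in a tree of subspaces.

**Definition 4.1.** A *witness tree* for $X$ is a finite rooted tree with a closed max-plus subspace $E_\tau$ at each node $\tau$, subject to the following conditions.

1. The root carries $X$, and $E_{\tau'}\subset E_\tau$ whenever $\tau'$ is a child of $\tau$.
2. If $u\in E_\tau$ belongs to $E_{\tau'}$ for no child $\tau'$ of $\tau$, then $E_\tau$ is locally min-plus convex at $u$.

A node of depth $s$ has *weight* $2^s$, where the root has depth $0$.

**Proposition 4.2.** Suppose that $X$ is defined by $M$ clauses of width at most $w$ and has a witness tree of total weight $\Phi$. Then
$$
\kappa(X)\le(M+1)^{2w\ln\Phi}.
$$

*Proof.* Let $Z$ be an open zone. Call a node $\tau$ *alive* in $Z$ if $E_\tau\cap Z\ne\emptyset$, and let $\Phi(Z)$ be the total weight of the alive nodes. If $\Phi(Z)<1$, the root is not alive, so $X\cap Z=\emptyset$.

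Suppose that $X\cap Z\ne\emptyset$. Call an alive node *terminal* if it has no alive child. Each nonterminal alive node has an alive child of twice its weight, and different nodes have different children. Hence the nonterminal alive nodes have total weight at most $\Phi(Z)/2$, and the terminal nodes have total weight at least $\Phi(Z)/2$.

For a terminal node $\tau$, condition 2 and Lemma 2.2 show that $E_\tau\cap Z$ is a min-plus subspace. By Lemma 3.1, every clause has an option that holds throughout this subspace. Thus, for each $r\in[M]$, we can select an option of the $r$th clause that holds throughout $E_\tau\cap Z$ for terminal nodes $\tau$ of total weight at least $\Phi(Z)/(2w)$.

Let $P\subset X$ be the zone defined by the selected options. Let $Z_r$ be the open zone consisting of the points of $Z$ at which the $r$th selected option fails. The terminal nodes just counted for clause $r$ are not alive in $Z_r$. Therefore
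$$
X\cap Z\subset P\cup\bigcup_{r=1}^M(X\cap Z_r),\qquad
\Phi(Z_r)\le\Bigl(1-\frac1{2w}\Bigr)\Phi(Z)\le e^{-1/(2w)}\Phi(Z). \tag{4.1}
$$

We claim, for every integer $t\ge0$, that if $\Phi(Z)<e^{(t+1)/(2w)}$, then $X\cap Z$ is covered by at most $(M+1)^t$ zones contained in $X$. For $t=0$, all sets $X\cap Z_r$ in (4.1) are empty, and $P$ suffices. For $t\ge1$, induction and (4.1) give at most
$$
1+M(M+1)^{t-1}\le(M+1)^t
$$
zones. Taking $Z=\mathbb R^n$ and $t=\lfloor2w\ln\Phi\rfloor$ proves the proposition. ∎

### 4.2 Upper bounds

**Lemma 4.3.** If $\kappa_{\rm loc}(X)\le c$ for a positive integer $c$, then $X$ has a witness tree of total weight at most $(2^{c+1}cmn)^{c-1}$.

*Proof.* Fix the defining clauses given by Proposition 3.4. Together they have at most $q=2^cmn$ splits, and only these splits are used below.

A node of depth $s$ carries a list $(Y_0,\dots,Y_s)$ of subsets of $X$, and the root carries $(X)$. To *refine* a list, choose a position $t$ and a split $(U,U')$, and replace $Y_t$ by the two sets $Y_t\cap U$ and $Y_t\cap U'$. A node of depth less than $c-1$ has one child for each such choice. Nodes of depth $c-1$ have no children.

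By induction, the members of each list are pairwise separated, and each member is the intersection of $X$ with an open zone. We assign to a node $\tau$ the closed max-plus subspace
$$
E_\tau=\overline{Y_0}\cap\dots\cap\overline{Y_s}.
$$
Condition 1 is immediate.

To verify condition 2, let $u\in E_\tau$ belong to the subspace of no child. Then, for every $t$ and every split $(U,U')$,
$$
u\notin\overline{Y_t\cap U}\cap\overline{Y_t\cap U'}. \tag{4.2}
$$
For $s<c-1$, this is the assumption on $u$. For $s=c-1$, a failure of (4.2) would give $c+1$ pairwise separated sets whose closures contain $u$, contrary to Lemma 3.3. Since there are finitely many positions and splits, there is a neighborhood $\mathcal N=\mathcal N(u,\rho)$ such that no $Y_t\cap\mathcal N$ meets both members of a split.

Take $y,z\in Y_t\cap\mathcal N$, and suppose that $v=y\oplus' z$ violates a defining clause (3.1). Then
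$$
\gamma_j+\min(y_j,z_j)<\min(y_h,z_h)\qquad(j\in J).
$$
For $I=\{j\in J\mid y_j\le z_j\}$, this gives $y\in U(I)$ and $z\in U(J\setminus I)$, contrary to the choice of $\mathcal N$. Thus $v\in X$. Both $\mathcal N$ and the open zone defining $Y_t$ are closed under $\oplus'$, so $v\in Y_t\cap\mathcal N$.

As $\mathcal N$ is open, passing to limits shows that $\overline{Y_t}\cap\mathcal N$ is closed under $\oplus'$. The same is then true of the intersection $E_\tau\cap\mathcal N$, which proves condition 2.

There are at most $s!\,q^s$ nodes of depth $s$. The total weight is therefore at most
$$
\sum_{s=0}^{c-1}s!\,(2q)^s\le c!\,(2q)^{c-1}\le(2cq)^{c-1}. \qquad ∎
$$

We obtain our first main result.

**Theorem 4.4.** Let $X\neq\emptyset$ be the set of finite solutions of a two-sided system with $m$ equations and $n$ unknowns. If $\kappa_{\rm loc}(X)\le c$ for a positive integer $c$, then
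$$
\kappa(X)\le(mn+1)^{2c(c-1)\ln(2^{c+1}cmn)}.
$$

*Proof.* Apply Proposition 4.2 to the clauses of Proposition 3.4 and the tree of Lemma 4.3. ∎

Systems of clauses of width at most two include the max-atom systems of [3]. For them, a smaller tree is available.

**Theorem 4.5.** Suppose that $X\ne\emptyset$ is defined by $M$ clauses of width at most two, and that at most $d$ of them are tied at any point of $X$. Then
$$
\kappa(X)\le(M+1)^{4d\ln(2M+1)}.
$$

*Proof.* Take as nodes the sequences of at most $d$ distinct clauses of width two, where a child is obtained by appending one clause. Let $E_\tau$ be the set of points of $X$ at which all clauses in $\tau$ are tied. It is the intersection of $X$ with a zone, and condition 1 holds.

If $u\in E_\tau$ belongs to the subspace of no child, then no clause outside $\tau$ is tied at $u$. At depth $d$, this follows from the hypothesis. By the observation preceding Example 3.2, $E_\tau$ coincides with a zone near $u$, so condition 2 holds. The total weight is at most $\sum_{s=0}^d(2M)^s\le(2M+1)^d$, and Proposition 4.2 applies with $w=2$. ∎

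## 5 Solution sets that require many min-plus subspaces

A *biclique* is a complete bipartite graph. We use the following result on the Alon–Saks–Seymour problem, where $\chi$ denotes the chromatic number.

**Theorem 5.1** (Pabbaraju [16, Theorem 3])**.** There is a constant $\eta_0>0$ such that, for infinitely many $k$, some graph $G$ has a partition of its edge set into $k$ bicliques and satisfies $\chi(G)\ge\exp(\eta_0\ln^2k)$.

The earlier result of [2] gives this bound with the exponent divided by a fixed power of $\ln\ln k$. That would already make our lower bound superpolynomial.

Let $G$ be any graph with vertex set $V$ whose edges are partitioned into $k\ge1$ bicliques. Let $V_i^0$ and $V_i^1$ be the two sides of the $i$th biclique, and put $V_i=V_i^0\cup V_i^1$. For $i,j\in[k]$ and $a\in\{0,1\}$, define
$$
\omega_{iaj}=\begin{cases}-1&\text{if }V_i^a\cap V_j\ne\emptyset,\\ \ \ 2&\text{otherwise.}\end{cases}
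$$
A *block* consists of $3k$ unknowns $x_i,p_{i0},p_{i1}$ $(i\in[k])$ subject to
$$
x_i\le p_{i0}\oplus p_{i1}\qquad(i\in[k]), \tag{5.1}
$$
$$
\omega_{iaj}\otimes x_j\le p_{ia}\qquad(i,j\in[k],\ a\in\{0,1\}). \tag{5.2}
$$
For $d\ge1$, take $d$ blocks with disjoint unknowns, and list all $n=3kd$ unknowns as a vector $u$. Let $X_{G,d}\subset\mathbb R^n$ be defined by (5.1) and (5.2) in every block, together with
$$
(-5)\otimes u_t\le u_s\qquad(s,t\in[n],\ s\neq t). \tag{5.3}
$$
Each inequality (5.2) implies the inequality (5.3) for the same ordered pair of unknowns. Hence at most $n(n-1)+kd\le n^2$ clauses of width at most two are needed.

We first write these conditions as a two-sided system. For each $s$, the inequalities (5.2) and (5.3) with right-hand side $u_s$ combine into
$$
\bigoplus_{t\in[n]}e_{st}\otimes u_t=u_s, \tag{5.4}
$$
where $e_{ss}=0$ and $e_{st}\in\{-5,-1,2\}$ for $t\ne s$. Each clause (5.1) becomes
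$$
x_i\oplus p_{i0}\oplus p_{i1}=p_{i0}\oplus p_{i1}. \tag{5.5}
$$
Give the coefficient $-6$ to every unknown missing from a side of (5.4) or (5.5). This yields matrices
$$
A,B\in\{-6,-5,\dots,2\}^{4kd\times3kd}.
$$

The added terms do not change the solutions. To see this, let $u\in\mathbb R_{\max}^n$ have largest entry $\mu>\varepsilon$. The left-hand side of (5.4) is at least $\mu-5$, while the added terms are at most $\mu-6$. So the modified equation is equivalent to (5.4), and it forces $u_s\ge\mu-5$. Once this holds for all $s$, the added terms in (5.5) are strictly smaller than the original ones. Thus the solution set is projectively bounded, and its finite part is $X_{G,d}$.

For distinct $i,j\in[k]$, write $i\to j$ if $\omega_{iaj}=2$ for some $a$.

**Lemma 5.2.** For any distinct $i,j\in[k]$, we have $i\to j$ or $j\to i$.

*Proof.* Otherwise, the $2\times2$ array of sets $V_i^a\cap V_j^b$ has a nonempty entry in every row and every column. Then both diagonal entries or both off-diagonal entries are nonempty. Vertices chosen from these two entries lie on opposite sides of both bicliques. The edge joining them is covered twice, a contradiction. ∎

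**Proposition 5.3.** We have $\kappa_{\rm loc}(X_{G,d})\le2^d$. At each $u\in X_{G,d}$, at most $d$ clauses are tied, and all but at most $d$ of the equations $A_i\otimes u=B_i\otimes u$ have solution sets that are locally min-plus convex at $u$.

*Proof.* Fix $u\in X_{G,d}$ and one block, and put $\sigma_i=\max(p_{i0},p_{i1})-x_i$. If $i\to j$, then (5.2) gives
$$
\sigma_i+\sigma_j\ge(x_j+2-x_i)+(x_i-1-x_j)=1.
$$
By Lemma 5.2, at most one index in the block has $\sigma_i<1/2$.

If $\sigma_i\ge1/2$, one option of the $i$th clause (5.1) holds throughout $\mathcal N(u,1/4)$. Select this option, and select an option of each of the at most $d$ remaining clauses (5.1) in all possible ways. Together with (5.2) and (5.3), these selections give at most $2^d$ zones whose union coincides with $X_{G,d}$ on $\mathcal N(u,1/4)$.

A tied clause has $\sigma_i=0$, so each block contains at most one. The finite solutions of an equation (5.4) form a zone. Near $u$, the modified equation (5.5) is equivalent to its clause (5.1), and hence defines a zone there unless that clause is tied. ∎

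Although the local structure is this simple, the solution set retains the coloring problem of $G$.

**Proposition 5.4.** We have $\kappa(X_{G,1})\ge\chi(G)$. For every $d\ge1$,
$$
\kappa(X_{G,d})\ge\Bigl(\frac{\chi(G)}{3k}\Bigr)^d.
$$

*Proof.* For $v\in V$, define $z^v\in\mathbb R^{3k}$ by
$$
x_i=\begin{cases}\ \ 0&\text{if }v\in V_i,\\-3&\text{otherwise,}\end{cases}
\qquad
p_{ia}=\begin{cases}-1&\text{if }v\in V_i^a,\\ \ \ 2&\text{otherwise.}\end{cases}
$$
At least one of $p_{i0},p_{i1}$ equals $2$, so (5.1) holds. Inequality (5.2) is clear when $p_{ia}=2$. Suppose that $p_{ia}=-1$, that is, $v\in V_i^a$. If $v\in V_j$, then $\omega_{iaj}+x_j=-1+0$. If $v\notin V_j$, then $\omega_{iaj}+x_j\le2-3$. So (5.2) always holds. All entries lie in $[-3,2]$, and therefore
$$
(z^{v_1},\dots,z^{v_d})\in X_{G,d}\qquad\text{for all }v_1,\dots,v_d\in V.
$$

Let $L\subset X_{G,d}$ be a nonempty min-plus subspace, and fix a block. By Lemma 3.1, for each $i$ there is $a(i)$ such that $x_i\le p_{i,a(i)}$ holds in this block throughout $L$. This option fails at $z^v$ when $v\in V_i^{a(i)}$. Hence the vertices $v$ for which $z^v$ occurs in this block of a point of $L$ avoid one side of every biclique. They form an independent set of $G$. For $d=1$, this proves $\kappa(X_{G,1})\ge\chi(G)$.

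For general $d$, let $W\subset V$ be nonempty, and let $\alpha(W)$ be the largest size of an independent subset of $W$. Then $L$ contains at most $\alpha(W)^d$ of the $|W|^d$ points indexed by $W^d$, counted with multiplicity. Thus
$$
\kappa(X_{G,d})\ge\bigl(|W|/\alpha(W)\bigr)^d. \tag{5.6}
$$

Vertices that belong to exactly the same sides $V_i^a$ are nonadjacent and have the same neighbors. Keeping one vertex of each kind gives a set $V'$ with $|V'|\le3^k$ that induces a graph of chromatic number $\chi(G)$. Let $\theta\ge1$ be the maximum of $|W|/\alpha(W)$ over nonempty $W\subset V'$. Repeatedly remove a largest independent set from $V'$. After $t$ removals, at most $3^ke^{-t/\theta}$ vertices remain. Hence
$$
\chi(G)\le1+\theta k\ln3\le3k\theta,
$$
and (5.6) completes the proof. ∎

**Example 5.5.** Partition the triangle on $\{1,2,3\}$ by taking $V_1^0=\{1\}$, $V_1^1=\{2,3\}$, $V_2^0=\{2\}$ and $V_2^1=\{3\}$. Then $\omega_{102}=2$, and every other $\omega_{iaj}$ is $-1$. In the order $(x_1,x_2,p_{10},p_{11},p_{20},p_{21})$, we have
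$$
z^1=(0,-3,-1,2,2,2)^T,\quad z^2=(0,0,2,-1,-1,2)^T,\quad z^3=(0,0,2,-1,2,-1)^T.
$$
The minimum of any two of these solutions violates (5.1). Thus at least three subspaces are needed, although the two clauses (5.1) are never tied together.

We now state our second main result.

**Theorem 5.6.** There is a constant $\eta>0$ such that, for infinitely many $k$ and every $d\ge1$, there are matrices $A,B\in\{-6,\dots,2\}^{4kd\times3kd}$ with a projectively bounded solution set whose finite part $X$ has the following properties.

1. $\kappa_{\rm loc}(X)\le2^d$, and at each point of $X$ at most $d$ equations fail to be locally min-plus convex.
2. $X$ is defined by at most $(3kd)^2$ clauses of width at most two, of which at most $d$ are tied at any point of $X$.
3. $\kappa(X)\ge\exp(\eta\,d\ln^2k)$.

*Proof.* Take $X=X_{G,d}$ for the graphs of Theorem 5.1, and put $\eta=\eta_0/2$. For large $k$, we have $\chi(G)/(3k)\ge\exp(\eta\ln^2k)$. The assertions follow from the construction and Propositions 5.3 and 5.4. ∎

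**Corollary 5.7.** Let $F_c(N)$ be the maximum of $\kappa(X)$ over two-sided systems with at most $N$ equations, at most $N$ unknowns, and a nonempty set $X$ of finite solutions satisfying $\kappa_{\rm loc}(X)\le c$. Then $F_1(N)=1$, whereas for every fixed $c\ge2$,
$$
0<\limsup_{N\to\infty}\frac{\ln F_c(N)}{\ln^2N}<\infty.
$$

*Proof.* Use Theorem 4.4, and Theorem 5.6 with $d=1$ and $N=4k$. ∎

For $1\le d\le k$, the systems in Theorem 5.6 have $M\le9k^4$ clauses and need $\exp(\Omega(d\log^2M))$ subspaces. In this range, Theorem 4.5 is therefore optimal up to an absolute constant in the exponent. For general systems, we have not determined the dependence on $c$. The limit superior in Corollary 5.7 is $\Omega(\log c)$ by Theorem 5.6 and $O(c^2)$ by Theorem 4.4.

Finally, we compare min-plus subspaces with ordinary convex sets. For a max-plus polytope, one piece of either kind suffices exactly when one piece of the other kind does [10]. Our examples separate the two notions for unions.

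**Proposition 5.8.** The set $X_{G,1}$ is a union of $2k$ convex polyhedra. Consequently, for infinitely many $k$, there is a projectively bounded solution set in $3k$ unknowns whose finite part is a union of $2k$ convex polyhedra, but not of fewer than $\exp(\eta_0\ln^2k)$ min-plus subspaces.

*Proof.* Whenever $i\to j$, fix $a(i,j)$ with $\omega_{i,a(i,j),j}=2$. For $j\in[k]$ and $b\in\{0,1\}$, let $K_{jb}$ be the polyhedron defined by (5.2), (5.3), $x_j\le p_{jb}$ and, for each $i\ne j$,
$$
x_i\le p_{i,a(i,j)}\quad\text{if }i\to j,\qquad\qquad 2x_i\le p_{i0}+p_{i1}\quad\text{otherwise.}
$$
These inequalities imply (5.1), so $K_{jb}\subset X_{G,1}$.

Conversely, take $u\in X_{G,1}$ and put $H=\{i\mid2x_i>p_{i0}+p_{i1}\}$. If $H\ne\emptyset$, choose $j\in H$ with $x_j$ smallest. Otherwise, choose $j\in[k]$ with $x_j$ largest. In both cases $x_j\ge x_i-1$ for all $i$; in the first case, this follows from $2x_j>p_{j0}+p_{j1}\ge2(x_i-1)$. Choose $b$ with $x_j\le p_{jb}$.

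Let $i\ne j$. If $i\to j$, then $p_{i,a(i,j)}\ge x_j+2>x_i$, as required. Otherwise, $j\to i$ by Lemma 5.2. If $i$ belonged to $H$, then so would $j$, and we would have
$$
2x_j>p_{j0}+p_{j1}\ge(x_i+2)+(x_i-1)>2x_i,
$$
contrary to the choice of $j$. Thus $2x_i\le p_{i0}+p_{i1}$, and $u\in K_{jb}$.

The last assertion follows from Proposition 5.4 and Theorem 5.1. ∎
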